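# SYMMETRY OF MAXIMAL DUAL FEASIBLE FUNCTIONS FOR INTEGER PROGRAMS WITH SEVERAL ROWS AND A SET OF RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming, Dual feasible functions, Cut-generating functions, Symmetry.

**Abstract:** For one knapsack constraint with real coefficients, a maximal dual feasible function (MDFF) is known to be linear or symmetric, and to stay within bounded distance of a linear function. We consider any number of rows, an arbitrary set $S$ of right-hand sides and bounded costs on $S$. We prove that this description holds for all locally bounded MDFFs if and only if the asymptotic cone of $S$ is convex and every linear function that is non-positive on this cone is bounded above on $S$. For a finite union of polyhedra with unit costs, all non-linear locally bounded MDFFs are symmetric if and only if the union of the recession cones is convex. For finitely many bin types, and for the integer points of a rational polyhedron with constant costs, we characterize the MDFFs without assuming local boundedness.

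## 1 INTRODUCTION

Dual feasible functions (DFFs) go back to (Johnson, 1973). They turn a knapsack constraint into bounds and valid inequalities, and only the maximal ones (MDFFs) are needed for this purpose. On $[0,1]$, maximality amounts to $f(0)=0$, superadditivity and the symmetry $f(x)+f(1-x)=1$ (Carlier and Néron, 2007). Theorem 1 of (Rietz et al., 2012) treats the domain $\mathbb R$. It states that these conditions, together with non-negativity to the right of zero, are sufficient, and that all of them except symmetry are necessary.

The remaining gap was closed in (Köppe and Wang, 2018, Theorem 4): the only non-symmetric MDFFs on $\mathbb R$ are the functions $ax$ with $0\le a<1$. That work builds on (Alves et al., 2016, Propositions 3.4 and 3.5), where it is shown that every MDFF is the sum of a linear and a bounded function, and that $f(1)=1$ in the non-linear case.

These results concern one constraint with one right-hand side. Systems of constraints, several bin types, disjunctions and simplex tableaux lead to a condition $\sum_i x_i\in S$ with $S\subseteq\mathbb R^m$. In (Yıldız and Cornuéjols, 2016), the minimal cut-generating functions for general $S$ were characterized by a *generalized* symmetry condition, which involves all positive integer multiples of the argument. The ordinary symmetry of (Gomory and Johnson, 1972) was recovered there for sets built from a single convex cone, under a stronger notion of minimality. For general sets it can fail, even if the function is non-linear and attains the value 1 on $S$.

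**Example 1.** *Let $S=\{s\in\mathbb R^2: s_1\le1\text{ or }s_2\le1\}$ and $f(x)=\min\{x_1/2,\,x_2\}$. We check in Section 4 that $f$ is maximal, and that $f(x)+\sup_{s\in S}f(s-x)=1$ holds exactly in the half-plane $x_2\le x_1/2$.*

Our main result, Theorem 1 in Section 2, determines all sets $S$ for which every locally bounded MDFF has the structure known from one row. On these sets the generalized symmetry reduces to the ordinary one, and linear functions are the only exceptions. Section 3 removes local boundedness for a class of sets that arises in integer programming, treats further convex sets, and gives a quantitative version with sharp constants. Section 4 contains examples, and Section 5 returns to valid inequalities.

## 2 DEFINITIONS AND CHARACTERIZATION OF MDFFS

Throughout, $S\subseteq\mathbb R^m$ is non-empty and $c:S\to\mathbb R$ is a bounded cost function, with $c(0)\ge0$ if $0\in S$. The setting of (Rietz et al., 2012) is $S=(-\infty,1]$ and $c\equiv1$.

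**Definition 1.** *A function $f:\mathbb R^m\to\mathbb R$ is a* DFF *if $\sum_i f(x_i)\le c(s)$ for every finite, possibly empty, family of points $x_i$ whose sum $s$ lies in $S$. It is an* MDFF *if no other DFF $h$ satisfies $h\ge f$.*

**Definition 2.** *Let*
$$f^*(x):=\inf_{s\in S}\{c(s)-f(s-x)\}.$$
*The function $f$ is* symmetric at $x$ *if $f(x)=f^*(x)$, and* symmetric *if this holds for all $x$.*

For $S=(-\infty,1]$, $c\equiv1$ and non-decreasing $f$, this is the equation $f(x)+f(1-x)=1$.

**Definition 3.** *The* asymptotic cone *of $S$ is the closed cone $A$ of all limits of sequences $s_n/t_n$ with $s_n\in S$ and $t_n\to\infty$. The set $S$ is* tame *if $A$ is convex and every linear function that is non-positive on $A$ is bounded above on $S$.*

We say that $S$ is *close to $A$* if $\sup_{s\in S}\operatorname{dist}(s,A)<\infty$. Such a set is tame if and only if $A$ is convex. The usual sets behave as follows.

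- Every non-empty subset of $\mathbb R$ is tame.
- Bounded sets, polyhedra and translates of convex cones are tame.
- The mixed-integer points of a rational polyhedron, if there are any, form a tame set. Here $A$ is the recession cone, because that cone is generated by integer vectors.
- A finite union of non-empty polyhedra is close to $A$, and $A$ is the union of the recession cones.

A superadditive function with $f\le c$ on $S$ is a DFF. If $h\ge f$ is a DFF, then taking $k$ copies of $x$ and the point $s-kx$ gives
$$k\,h(x)\le f^*(kx)\qquad(k=1,2,\dots).\tag{1}$$

The next proposition is due to (Yıldız and Cornuéjols, 2016) for cut-generating functions and to (Köppe and Wang, 2018) for one knapsack constraint. We include a proof that covers general costs.

**Proposition 1.** *Every DFF is dominated by an MDFF. A function $f$ is an MDFF if and only if $f(0)=0$, $f$ is superadditive and*
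$$f(x)=\inf_{k\ge1}f^*(kx)/k\quad\text{for all }x.\tag{2}$$

*Proof.* By (1), the DFFs above a DFF $f$ are bounded by $f^*<\infty$. The supremum of a chain of them is a DFF, so Zorn's lemma gives the first claim.

Let $f$ be an MDFF, and let $\hat f(x)$ be the supremum of $\sum_i f(x_i)$ over all finite families with sum $x$. Then $f\le\hat f\le f^*$, and $\hat f$ is a superadditive DFF with $\hat f(0)\ge0$. Hence $f=\hat f$ is superadditive and $f(0)=0$.

Fix $x$ and let $t$ be the infimum in (2). By (1), $t\ge f(x)$. Change the value at $x$ to $t$. A family with sum $s\in S$ that contains $x$ exactly $k\ge1$ times then has value at most $kt+f(s-kx)\le c(s)$. The new function is therefore a DFF, and $t=f(x)$.

Conversely, (2) at $x=0$ gives $f^*(0)\ge0$, that is, $f\le c$ on $S$. So $f$ is a DFF, and it is maximal by (1). □

We call a function *locally bounded* if it is bounded on bounded sets. An MDFF $h$ above a locally bounded function $f$ is locally bounded, since $f(x)\le h(x)\le-h(-x)\le-f(-x)$.

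**Theorem 1.** *Consider the following two conditions on $f:\mathbb R^m\to\mathbb R$:*

- *(L) $f$ is linear and $f\le c$ on $S$;*
- *(S) $f(0)=0$, and $f$ is superadditive and symmetric.*

*(a) Each of the two conditions implies that $f$ is an MDFF.*

*(b) If $S$ is tame, then every locally bounded MDFF $f$ satisfies (L) or (S). Moreover, there is exactly one linear function $\ell\ge f$, and*
$$\sup_{\mathbb R^m}\,(\ell-f)=\max\{0,\ \sup_S\,(\ell-c)\}<\infty.\tag{3}$$

*(c) If $S$ is not tame, then some locally bounded MDFF is not within bounded distance of any linear function. Hence the full conclusion of (b) holds if and only if $S$ is tame.*

*(d) Let $S$ be close to $A$ and $\inf c>0$. Then all locally bounded MDFFs satisfy (L) or (S) if and only if $A$ is convex. If $A$ is not convex, some continuous non-linear MDFF is symmetric at no point.*

Three propositions prepare the proof. They hold for every $S$.

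**Proposition 2.** *Let $f$ be an MDFF. The limit $f^\infty(x):=\lim_{k\to\infty}f(kx)/k$ exists and is finite. The function $f^\infty$ is superadditive, homogeneous for non-negative rational factors, and at least $f$. If $f$ is locally bounded, then $f^\infty$ is Lipschitz, positively homogeneous and non-positive on $A$.*

*Proof.* The sequence $f(kx)$ is superadditive, and $kf(x)\le f(kx)\le-kf(-x)$. Fekete's lemma gives the limit, and its first three properties follow directly.

Let $|f|\le\beta$ on the unit ball. Splitting $u$ into $\lfloor|u|\rfloor+1$ equal parts gives $f(u)\ge-\beta(|u|+1)$, and hence $f^\infty(u)\ge-\beta|u|$. By superadditivity $f^\infty$ is Lipschitz, so it is homogeneous for all non-negative factors. If $s_n/t_n\to d$ as in Definition 3 and $k_n=\lfloor t_n\rfloor$, then
$$c(s_n)\ge f(s_n)\ge f(k_nd)-\beta(|s_n-k_nd|+1)=k_nf^\infty(d)+o(k_n).$$
Since $c$ is bounded, $f^\infty(d)\le0$. □

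The following proposition shows how a single failure of symmetry affects the whole function. Its part (b) follows the analysis of (2) in (Yıldız and Cornuéjols, 2016) and (Köppe and Wang, 2018).

**Proposition 3.** *Let $f$ be an MDFF, $g=f^\infty$, and let $r$ satisfy $\delta:=f^*(r)-f(r)>0$.*

*(a) If $f$ is symmetric at $x$, then $f(x)-f(x-r)\ge f(r)+\delta$.*

*(b) $\liminf_{k\to\infty}f^*(kr)/k=f(r)=g(r)$.*

*(c) If $g(-r)=-g(r)$, then $f=g$ everywhere.*

*Proof.* From $f(s-r)\ge f(s-x)+f(x-r)$ we obtain
$$f^*(x)\ge f^*(r)+f(x-r)\quad\text{for all }x,\tag{4}$$
which gives (a).

(b) For $x=kr$, inequality (4) yields $f^*(kr)/k\ge f(r)+\delta/k$. The infimum in (2) is therefore not attained at $r$, and it equals the lower limit. Since $f(kr)\le f^*(kr)$, it follows that $g(r)\le f(r)$, and equality holds.

(c) Superadditivity, applied with $r$ and with $-r$, gives $g(x-r)=g(x)-g(r)$ for all $x$. Put $\pi:=g-f\ge0$ and suppose that $\pi(x)>0$. By (b), $f$ is symmetric at every point where $\pi$ is positive. So (a) and $g(r)=f(r)$ give $\pi(x-r)\ge\pi(x)+\delta$. By induction,
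$$\pi(x-kr)\ge\pi(x)+k\delta\quad\text{for all }k\ge1.$$
On the other hand,
$$\pi(x-kr)\le g(x)+kg(-r)-f(x)-f(-kr)=\pi(x)+o(k).$$
The two estimates are incompatible, so $\pi\equiv0$. □

Next we bound an MDFF by an additive function. For $S=b+\mathbb Z^m$, such bounds appear in (Basu et al., 2019).

**Proposition 4.** *Let $f$ be an MDFF.*

*(a) Let $M\subseteq\mathbb R^m$ contain $0$ and be closed under addition, with $f^\infty\le0$ on $M$. Then there is an additive function $\ell\ge f$ with $\ell\le0$ on $M$. It is linear if $f$ is locally bounded.*

*(b) If an additive function $\ell\ge f$ is bounded above on $S$, then (3) holds, $\ell$ is the only additive function above $f$, and $f$ is equal to $\ell$ or symmetric.*

*Proof.* (a) Let $g=f^\infty$, and let $M'$ consist of the non-negative rational multiples of points of $M$. Then $M'$ is closed under addition and $g\le0$ on $M'$. Define
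$$p(x):=\sup_{d\in M'}g(x+d).$$
This is finite, because $g(x+d)\le g(d)-g(-x)\le-g(-x)$. The function $p$ is superadditive and homogeneous for non-negative rational factors. The Hahn–Banach theorem, applied to $-p$ on $\mathbb R^m$ as a vector space over $\mathbb Q$, gives a real-valued additive function $\ell\ge p\ge f$. For $d\in M$ we have $\ell(-d)\ge p(-d)\ge g(0)=0$. Finally, an additive function that is bounded below on a ball is linear.

(b) Let $\mu:=\max\{0,\sup_S(\ell-c)\}$ and $h:=\max\{f,\ell-\mu\}\le\ell$. Take a family with sum $s\in S$. If $h=f$ at all its members, its value under $h$ is at most $c(s)$. Otherwise its value is at most $\ell(s)-\mu\le c(s)$. Thus $h$ is a DFF, and maximality gives $\ell-\mu\le f\le\ell$. Since $f(0)=0$ and $f\le c$ on $S$, equation (3) follows.

In particular $f^\infty=\ell$. Any additive function above $f$ is above $f^\infty$, and hence equals $\ell$. If $f$ is not symmetric at some point, Proposition 3(c) gives $f=\ell$. □

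*Proof of Theorem 1.* We begin with (a) and (b), and then construct the functions needed in (c) and (d).

(a) If $f$ is additive and $f\le c$ on $S$, then $f^*(kx)=f^*(0)+kf(x)$ with $f^*(0)\ge0$. So (2) holds and Proposition 1 applies. Under (S) we have $f^*(0)=0$, so $f\le c$ on $S$ and $f$ is a DFF. It is maximal by (1) with $k=1$.

(b) The convex cone $A$ is closed under addition. Propositions 2 and 4(a) give a linear function $\ell\ge f$ that is non-positive on $A$. As $S$ is tame, $\ell$ is bounded above on $S$, and Proposition 4(b) applies.

(c) Let $\mathcal G$ be the set of superadditive, positively homogeneous functions $\mathbb R^m\to\mathbb R$ that are non-positive on $A$. They are concave and Lipschitz. We choose $p\in\mathcal G$ according to two cases.

1. *$A$ is not convex.* Take $d_1,d_2\in A$ with $d:=d_1+d_2\notin A$, and put $e=d/|d|$. Since $A$ is closed, there is $\kappa\in[0,1)$ with $e^\top a\le\kappa|a|$ for all $a\in A$. Let $p(x):=e^\top x-\kappa|x|$. Then $p(d)>0$.
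2. *$A$ is convex.* Let $p$ be a linear function that is non-positive on $A$ and unbounded above on $S$.

For every $\varepsilon>0$, the number
$$C_\varepsilon:=\max\Big\{0,\ \sup_{s\in S}\big(p(s)-c(s)-\varepsilon|s|\big)\Big\}$$
is finite. Otherwise, normalizing an unbounded sequence in $S$ would produce a unit vector $a\in A$ with $p(a)\ge\varepsilon$. Put $Y(x):=\inf_{\varepsilon>0}(C_\varepsilon+\varepsilon|x|)$. This function is subadditive, since for $\varepsilon\le\varepsilon'$
$$C_\varepsilon+\varepsilon|x+y|\le(C_\varepsilon+\varepsilon|x|)+(C_{\varepsilon'}+\varepsilon'|y|).$$
It is locally bounded, $Y(kx)/k\to0$, and $p-Y\le c$ on $S$. Hence $p-Y$ is a DFF. An MDFF $f\ge p-Y$ is locally bounded and satisfies $f^\infty\ge p$.

Suppose that $f-\ell$ is bounded for a linear function $\ell$. Then $\ell=f^\infty\ge p$. Moreover, $\ell$ is bounded above on $S$, and $\ell\le0$ on $A$ by Proposition 2. In case 1 this gives $0<p(d)\le\ell(d_1)+\ell(d_2)\le0$. In case 2 it gives $\ell=p$, although $p$ is unbounded above on $S$. Both are impossible.

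(d) If $A$ is convex, then $S$ is tame and (b) applies. Otherwise take $p$ from case 1. The members of $\mathcal G$ above $p$ are bounded by $-p(-x)$, so Zorn's lemma gives a maximal element $u\ge p$ of $\mathcal G$. It is not linear, because $u(d)>0\ge u(d_1)+u(d_2)$. It is bounded above on $S$, because it is Lipschitz and $S$ is close to $A$.

Positive multiples of $u$ are also maximal in $\mathcal G$, so after scaling we have $\sup_Su<\inf c$. Then $u$ is a DFF. For an MDFF $f\ge u$, Proposition 2 gives $f^\infty\in\mathcal G$ and $u\le f\le f^\infty$. Hence $f=u$, and $u$ is an MDFF. Finally, $u(x)+u(s-x)\le u(s)$ implies
$$u^*(x)-u(x)\ge\inf c-\sup_Su>0\quad\text{for all }x.\qquad\square$$

## 3 FURTHER PROPERTIES OF MDFFS

For inequality constraints, local boundedness is automatic, as the case $M=-\mathbb R^m_+$ of the next proposition shows.

**Proposition 5.** *Let $M$ contain $0$ and be closed under addition. Suppose that $s+d\in S$ and $c(s+d)\le c(s)$ for all $s\in S$ and $d\in M$. Then every MDFF $f$ is non-negative on $-M$. If $M$ has interior points, then $f$ is locally bounded.*

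*Proof.* The function $h(x):=\sup_{d\in M}f(x+d)$ lies between $f$ and $f^*$, and it is a DFF. Hence $f(-d)=h(-d)\ge f(0)=0$ for $d\in M$. If $f\ge0$ on a ball, superadditivity bounds $f$ from below on each translate of that ball. The inequality $f(x)\le-f(-x)$ then bounds it from above on bounded sets. □

When $S$ consists of finitely many translates of $M$, no regularity of $f$ is needed, even if $M$ is discrete.

**Theorem 2.** *Let $S=Q+M$, where $Q$ is finite and $M$ contains $0$ and is closed under addition. Let $c(s)=\min\{c_q:q\in Q,\ s\in q+M\}$ for given real numbers $c_q$. An arbitrary function $f:\mathbb R^m\to\mathbb R$ is an MDFF if and only if*

1. *$f(0)=0$;*
2. *$f$ is superadditive;*
3. *$f\ge0$ on $-M$;*
4. *$f$ is additive with $f(q)\le c_q$ for all $q\in Q$, or*
$$\min_{q\in Q}\{c_q-f(x)-f(q-x)\}=0\quad\text{for all }x.\tag{5}$$

*Proof.* Conditions 2 and 3 give $f(q+d-x)\le f(q-x)$ for $d\in M$. Hence $f^*(x)=\min_q\{c_q-f(q-x)\}$, and (5) says that $f$ is symmetric. Sufficiency follows from the proof of Theorem 1(a), which covers additive functions.

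Conversely, an MDFF satisfies conditions 1–3 by Propositions 1 and 5. Proposition 4(a), applied to the set $\{0\}$, gives an additive function $\ell\ge f$. By condition 3, $\ell\le0$ on $M$, so $\ell\le\max_Q\ell$ on $S$. Proposition 4(b) now gives condition 4. □

With $M=-\mathbb R^m_+$, Theorem 2 describes the MDFFs for vector bins with capacities $q$ and costs $c_q$. The additive functions that occur are then linear. The case $m=1$, $Q=\{1\}$, $c_1=1$ is Theorem 4 of (Köppe and Wang, 2018).

The alternative between (L) and (S) can persist where the bound (3) is lost. The next theorem applies, for example, to the region $s_2\ge s_1^2$, which is not tame.

**Theorem 3.** *Let $S$ be closed and convex with recession cone $K$, and let $c$ be constant. Suppose that every proper face of the polar cone $K^\circ$ has dimension at most one, as is always the case for $m\le2$. Then every locally bounded MDFF satisfies (L) or (S).*

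*Proof.* Let $f$ be such an MDFF and $g=f^\infty$. The linear functions above $f$ are those above $g$. Since $g$ is finite, concave and positively homogeneous, they form a non-empty compact convex set $L$, and $g=\min_{\ell\in L}\ell$. Proposition 5 gives $L\subseteq K^\circ$. By Proposition 4(b), we may assume that no member of $L$ is bounded above on $S$.

The linear functions bounded above on $S$ form a convex cone with closure $K^\circ$ (Rockafellar, 1970, Corollary 14.2.1). So $L$ avoids both $0$ and the relative interior of $K^\circ$. Being convex, $L$ lies in a proper face (ibid., Theorem 11.6). Therefore
$$g=\min\{a\lambda,b\lambda\},\qquad 0<a\le b,$$
where $\lambda$ is linear and unbounded above on $S$.

Suppose that $\delta:=f^*(r)-f(r)>0$ for some $r$. By Proposition 3(b), along a sequence of integers $k\to\infty$ there are points $s_k\in S$ with
$$e_k:=c-f(s_k-kr)-kf(r)=o(k).$$
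Put $x_j=s_k-jr$. The numbers $f(x_j)-f(x_{j+1})-f(r)$, $0\le j<k$, are non-negative and have sum at most $e_k$. By Proposition 3(a), the $j$th number is at least $\delta$ if $f$ is symmetric at $x_j$. For large $k$ there is thus an index $j\le e_k/\delta$ such that $f$ is not symmetric at $x_j$. Proposition 3(b) gives $g(x_j)=f(x_j)\le c-jf(r)$, and so
$$g(s_k)\le g(x_j)-jg(-r)\le c-jf(r)-jg(-r)=o(k).$$
Since $a>0$, it follows that $\max\{0,\lambda(s_k)\}=o(k)$. Using $f(r)=g(r)$, we get
$$c-e_k-kg(r)=f(s_k-kr)\le g(s_k-kr)\le kg(-r)+b\max\{0,\lambda(s_k)\}.$$
Division by $k$ gives $g(-r)\ge-g(r)$ in the limit, and superadditivity gives equality. By Proposition 3(c), $f=g$. This is impossible, because $g$ is unbounded above on $S$. Hence $f$ is symmetric. □

Theorem 1 also measures how far a DFF, superadditive or not, is from being maximal. We use three quantities with values in $[0,\infty]$:

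- the largest possible improvement $\Gamma(f):=\sup\{h(x)-f(x):x\in\mathbb R^m,\ h\ge f\text{ a DFF}\}$;
- the symmetry defect $\Delta(f):=\sup(f^*-f)$;
- the linearity defect $\Lambda(f):=\inf\{\sup(\ell-f):\ell\ge f\text{ linear}\}$, with $\inf\emptyset=\infty$.

**Corollary 1.** *If $S$ is tame, every locally bounded DFF $f$ satisfies*
$$\min\{\tfrac12\Delta(f),\,\Lambda(f)\}\le\Gamma(f)\le\min\{\Delta(f),\,\Lambda(f)\}.$$

*Proof.* Let $h\ge f$ be a DFF. By (1), $h\le f^*$. If $\ell$ is linear and $\ell-f$ is bounded, then $f^*(kx)\le k\ell(x)+O(1)$, so (1) also gives $h\le\ell$. This proves the upper bound.

For the lower bound, assume that $\Gamma:=\Gamma(f)$ is finite and take an MDFF $h\ge f$. If $h$ is linear, then $\Lambda(f)\le\Gamma$. Otherwise $h$ is symmetric by Theorem 1(b), and $f\ge h-\Gamma$ gives $f^*\le h^*+\Gamma=h+\Gamma\le f+2\Gamma$. □

## 4 EXAMPLES

We first verify Example 1, where $c\equiv1$. Letting the free coordinate of $s$ grow in each of the two half-planes gives
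$$f^*(x)=\min\{(1+x_1)/2,\ x_2\}.$$
Thus (2) holds, and the superadditive function $f$ is an MDFF. It agrees with $f^*$ exactly where $x_2\le x_1/2$.

In the next example, the bin that attains the minimum in (5) must depend on $x$.

**Example 2.** Take $m=1$, $M=(-\infty,0]$, and two bins with capacities $8$ and $10$ and costs $6$ and $8$. Let
$$\pi(x):=\min\{\operatorname{dist}(x,6\mathbb Z),\ 1+\operatorname{dist}(x,3+6\mathbb Z)\},\qquad f(x):=x-\pi(x).$$
We have $\pi(x)=\min_{t\in3\mathbb Z}(|x-t|+\nu(t))$, where $\nu$ is $0$ on $6\mathbb Z$ and $1$ elsewhere. Since $\nu$ is subadditive, so is $\pi$. Together with $0\le\pi(x)\le|x|$, this gives conditions 1–3 of Theorem 2. For both bins,
$$c_q-f(x)-f(q-x)=\pi(x)+\pi(q-x)-2\ge\pi(q)-2=0.$$
Equality holds on $[-1,3]+6\mathbb Z$ for $q=8$, and on $[-3,1]+6\mathbb Z$ for $q=10$. These sets cover $\mathbb R$, so $f$ is an MDFF. At $x=2$ only the first bin gives equality, and at $x=4$ only the second.

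Local boundedness cannot be omitted from Theorem 1(b), even if "linear" is replaced by "additive".

**Example 3.** Let $S=([1,2]\times\{0\})\cup(\{0\}\times[1,2])$, which is tame, and let $c\equiv1$. Let $w:\mathbb R\to\mathbb R$ be additive and discontinuous, and put $f(x):=\min\{w(x_1),w(x_2)\}$. This function is superadditive and not additive. Since $w$ is unbounded above on $[1,2]$, we have $\sup_{s\in S}f(s-x)=-f(x)$, that is, $f^*=f+1$. So (2) holds, and $f$ is an MDFF that is symmetric nowhere.

The factors of $\Delta$ in Corollary 1 are sharp already for one knapsack constraint.

**Example 4.** Let $S=(-\infty,1]$ and $c\equiv1$. Let $\varphi(x)$ equal $\lfloor2x\rfloor$ for $x<1/2$, $1/2$ at $x=1/2$, and $\lceil2x\rceil-1$ for $x>1/2$. This is a symmetric MDFF (Rietz et al., 2012, Proposition 10). Obtain $f$ by lowering $\varphi$ by $\varepsilon\in(0,1/2]$ at one of the points $1/2$ and $0$. Then $f$ is non-decreasing, $f^*(x)=1-f(1-x)$ and $\Lambda(f)\ge1$.

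- At the point $1/2$, we get $\Delta(f)=2\varepsilon$ and $\Gamma(f)=\varepsilon$, because $f=f^*$ elsewhere and every DFF is at most $1/2$ there.
- At the point $0$, we get $\Delta(f)=\Gamma(f)=\varepsilon$.

## 5 USING THE CHARACTERIZATION FOR VALID INEQUALITIES

If $z\in\mathbb N^n$ and $s=\sum_ja_jz_j\in S$, then every DFF gives $\sum_jf(a_j)z_j\le c(s)$.

**Example 5.** Consider $6z_1+3z_2-3z_3\le8+2y$ with $z\in\mathbb N^3$ and $y\in\{0,1\}$. The variable $y$ selects one of the bins of Example 2. The values $f(6)=6$, $f(3)=2$ and $f(-3)=-4$ give, after division by two,
$$3z_1+z_2-2z_3\le3+y.$$
This inequality cuts off the point $z=(4/3,0,0)$, $y=0$ of the linear relaxation.

Negative costs cover cuts from a simplex tableau. Let $P$ be a rational polyhedron with recession cone $K$ and $P\cap\mathbb Z^m\ne\emptyset$, and let $b\notin P\cap\mathbb Z^m$. A function $\pi$ is *cut-generating* if $b+\sum_ix_i\in P\cap\mathbb Z^m$ implies $\sum_i\pi(x_i)\ge1$. It is *minimal* if no other such function lies below it.

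Put $M=K\cap\mathbb Z^m$. Subtracting integer generators of $K$ moves every integer point of $P$ into a fixed bounded part of $P$. Hence $P\cap\mathbb Z^m=Q+M$ for a finite set $Q$.

**Corollary 2.** *In this setting, $\pi:\mathbb R^m\to\mathbb R$ is a minimal cut-generating function if and only if $\pi(0)=0$, $\pi$ is subadditive, $\pi\le0$ on $-M$, and one of the following holds:*

- *$\pi$ is additive and $\pi(q-b)\ge1$ for all $q\in Q$;*
- *$\min_{q\in Q}\{\pi(x)+\pi(q-b-x)\}=1$ for all $x$.*

*Proof.* Apply Theorem 2 to $f=-\pi$, the set $(Q-b)+M$ and the constant cost $-1$. □

For the integer points of every rational polyhedron, the generalized symmetry condition of (Yıldız and Cornuéjols, 2016) is thus replaced by a finite minimum, with additive functions as the only exceptions.

## 6 CONCLUSIONS

The known description of MDFFs on the real line extends to the locally bounded MDFFs of a set $S\subseteq\mathbb R^m$ exactly when $S$ is tame. For polyhedral disjunctions with unit costs, convexity of the union of the recession cones decides whether every non-linear locally bounded MDFF is symmetric.

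For sets that are not close to their asymptotic cone, we have no exact criterion for the alternative between (L) and (S) on its own. Theorem 3 proves it for all closed convex sets in the plane with constant costs. We do not know whether it holds for all closed convex sets in higher dimensions.

## REFERENCES

Alves, C., Clautiaux, F., Valério de Carvalho, J., and Rietz, J. (2016). *Dual-Feasible Functions for Integer Programming and Combinatorial Optimization*. Springer.

Basu, A., Conforti, M., Di Summa, M., and Paat, J. (2019). The structure of the infinite models in integer programming. *Mathematics of Operations Research*, 44. arXiv:1612.06288.

Carlier, J. and Néron, E. (2007). Computing redundant resources for the resource constrained project scheduling problem. *European Journal of Operational Research*, 176(3):1452–1463.

Gomory, R. and Johnson, E. (1972). Some continuous functions related to corner polyhedra. *Mathematical Programming*, 3:23–85.

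Johnson, D. (1973). *Near optimal bin packing algorithms*. Dissertation, Massachusetts Institute of Technology.

Köppe, M. and Wang, J. (2018). Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591.

Rietz, J., Alves, C., Valério de Carvalho, J., and Clautiaux, F. (2012). Computing valid inequalities for general integer programs using an extension of maximal dual feasible functions to negative arguments. In *Proceedings of ICORES 2012*, pages 39–47.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Yıldız, S. and Cornuéjols, G. (2016). Cut-generating functions for integer variables. *Mathematics of Operations Research*, 41(4):1381–1403.
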